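\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Cd}{C_{\rm dist}}
\newcommand{\Ck}{C_{\rm ker}}
\newcommand{\rmax}{r_{\rm max}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{kNNSampler under Doubling Measures:\\ The Sharp Cost of the VC Dimension, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
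We study the uniform error of kNNSampler, which fills in a missing response by drawing one of the responses of the $k$ nearest observed units. The known bound on its squared maximum mean discrepancy has a variance term of order $\cV\ln(n)/k$, where $\cV$ is the VC dimension of the balls in the covariate space. Under the same assumptions, and with the same bias term, we replace $\cV\ln n$ by
\[
\ln(n/k)+\cV\ln \Cd+(1+d)\ln(e+d),
\]
where $\Cd$ and $d$ are the constant and the exponent in the doubling condition on the covariates. Matching lower bounds show that all three terms are needed. The VC assumption can therefore be dropped when $\Cd=1$. For every $\Cd>1$ it cannot: without it, kNNSampler may fail to be uniformly consistent even in intrinsic dimension one. A variant that draws from disjoint donor pools has a variance term of order $\ln(en/k)/k$ with neither a VC nor a doubling assumption.
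\end{abstract}

\section{Introduction}

Incomplete records are routine in surveys and sensor data, and they are often completed by imputation before being analysed. Methods that insert an estimated conditional mean, such as kNNImputer \citep{troy}, understate the variability of the missing values. Hot deck methods avoid this by copying the response of a similar observed unit, called a donor \citep{andridge}. kNNSampler \citep{pashmchi} is the hot deck method whose donor is uniformly distributed over the $k$ nearest neighbours (kNN) of the incomplete unit.

The main theorem of \citet{pashmchi} bounds the maximum mean discrepancy (MMD) between the distribution of an imputation and the true conditional distribution, for all covariates at once. With $n$ complete observations, the squared error is at most of order
\[
\frac{\cV\ln n}{k}+\Big(\frac kn\Big)^{2/d}.
\]
Here $d$ is the intrinsic dimension, defined by a doubling condition, and $\cV$ is the Vapnik--Chervonenkis (VC) dimension of the class of balls. In Euclidean space $\R^p$ we have $\cV=p+1$, so the ambient dimension remains in the bound. For other distances the bound may be void: the balls of a norm on $\R^3$ can have infinite VC dimension \citep[see][]{bhusal}.

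The product $\cV\ln n$ goes back to the analysis of real-valued kNN regression by \citet{kpotufe}. It appears in the later finite-sample uniform bounds of \citet[Proposition 1]{xue}, \citet{portier} and \citet{bettinger}. \citet[Theorem 2]{jiang} has $p\ln n$ even for covariates on a smooth manifold. Asymptotic results exist under further regularity. \citet{bjerve} treat kNN regression on the line, \citet{einmahl} obtain exact constants for kernel regression with a covariate density, and \citet{kudraszow} treat kernel-weighted kNN regression under entropy and small-ball conditions. These works do not determine how much of the dependence on $\cV$ is real under a doubling condition.

We answer this question. Our contributions are as follows.

\begin{itemize}
\item Under the assumptions of \citet{pashmchi}, we show that $\cV$ does not multiply any function of the sample size in the numerator of the variance term. It enters only through the additive term $\cV\ln\Cd$, where $\Cd\ge1$ is the constant of the doubling condition (Theorem~\ref{thm:main}). If $\Cd=1$, no VC assumption is needed. This covers densities bounded above and below on convex bodies with any norm, and on compact smooth manifolds.

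\item We prove lower bounds for each term, which identify the worst-case stochastic error up to an absolute constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor:order}). In particular, the ambient dimension affects kNNSampler on some subsets of $\R^p$ of intrinsic dimension one. For every $\Cd>1$, we also construct a compact space on which only the VC assumption fails and kNNSampler is not uniformly consistent (Theorem~\ref{thm:incons}).

\item We show that this cost belongs to the method and not to the problem. A sampler that draws from disjoint donor pools has a uniform bound that involves neither assumption, with a bias bound five times as large (Theorem~\ref{thm:pool}).
\end{itemize}

Section~\ref{sec:approach} defines the two samplers. Section~\ref{sec:theory} gives the upper bounds and Section~\ref{sec:lower} the lower bounds. Proofs are in the appendices.

\section{Proposed Approach}\label{sec:approach}

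We fix notation, explain why uniform bounds for kNNSampler are delicate, and introduce the pooled variant.

\subsection{Setting}

Covariates lie in a separable metric space $(\cX,\rho)$ and responses in a measurable space $\cY$. The complete observations $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d., with $x_i\sim\mu$ and $y_i\mid x_i\sim P(\cdot\mid x_i)$. Responses are missing at random \citep{rubin}, so the missing response of a unit with covariate $x$ also has distribution $P(\cdot\mid x)$.

We write $B(x,r)$ for the closed ball and $B^\circ(x,r)$ for the open ball. Let $\NN(x,k)\subset\{1,\dots,n\}$ index the $k$ observed covariates nearest to $x$, and let $r_k(x)$ be the largest of their distances to $x$. Ties are broken by index. As the sample is i.i.d., this is equivalent to using one random ordering for all $x$. kNNSampler draws its imputation from
\[
\hat P_k(\cdot\mid x)=\frac1k\sum_{i\in\NN(x,k)}\delta_{y_i}.
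\]
The letters $c,c',c_0,c_1,\dots$ denote positive absolute constants, and $c,c'$ may change from line to line. As usual in VC theory, suprema over $x$ are taken to be measurable.

\subsection{Issue with kNNSampler}

A uniform bound must control the noise in every set $\NN(x,k)$. The existing proofs count these sets, obtain about $n^{\cV}$, and take a union bound. One might hope to do much better, since nearby points should have nearly the same neighbours. This hope fails when a thin shell at distance $r_k(x)$ from $x$ carries substantial probability. An arbitrarily small move of $x$ can then reorder the observations in the shell and change many donors. Our analysis shows that $\Cd-1$ limits the relative mass of such shells, and that the VC dimension is needed only inside them.

\subsection{Pooled kNNSampler}\label{sec:pool}

The difficulty disappears if the donor sets are fixed before $x$ is seen. Given $k$, the \emph{pooled kNNSampler} works as follows.
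\begin{enumerate}
\item Initially all observed units are unassigned. While at least $k$ remain, find the unassigned unit whose distance to its $k$-th nearest unassigned unit, counting itself, is smallest. Assign these $k$ units to a new pool.
\item To impute at $x$, select a pool $S$ that minimises $\max_{i\in S}\rho(x,x_i)$, and return $y_i$ for $i$ uniform on $S$.
\end{enumerate}
Ties are again broken by index. We denote the distribution of the imputation by $\tilde P_k(\cdot\mid x)$.

The pools are adjustment cells in the sense of the classical hot deck. Greedy clustering with a minimum cluster size is familiar from the $r$-gather problem \citep{aggarwal}. Routing a query to a precomputed kNN estimate is the idea behind the denoised 1-NN rule of \citet{xue}, whose aim is speed and whose bounds contain $\cV\ln n$.

\section{Theory}\label{sec:theory}

\subsection{RKHS Embeddings and the Error Metric}

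Let $\cH$ be a separable reproducing kernel Hilbert space (RKHS) on $\cY$, with kernel $\ell$ and measurable feature map $\Phi$. The mean embedding of a distribution $Q$ is $\Phi(Q)=\int\Phi(y)\,dQ(y)$, and the MMD is the distance between two embeddings \citep{gretton}. The errors of the two samplers are
\[
\cE_k(x)=\big\|\Phi(\hat P_k(\cdot\mid x))-\Phi(P(\cdot\mid x))\big\|_\cH,\qquad
\tilde\cE_k(x)=\big\|\Phi(\tilde P_k(\cdot\mid x))-\Phi(P(\cdot\mid x))\big\|_\cH .
\]
For $\cY=[0,1]$ and $\ell(y,y')=yy'$, the first is the absolute error of ordinary kNN regression. Our bounds thus apply to that problem too.

\subsection{Assumptions}

The four assumptions are those of \citet{pashmchi}.

\begin{assumption}\label{as:lip}
For some $\lambda>0$ and all $x,x'\in\cX$, we have $\|\Phi(P(\cdot\mid x))-\Phi(P(\cdot\mid x'))\|_\cH\le\lambda\rho(x,x')$.
\end{assumption}

\begin{assumption}\label{as:ker}
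For some $\Ck>0$ and all $y,y'\in\cY$, we have $0\le\ell(y,y')\le\Ck^2$.
\end{assumption}

It follows that any two feature vectors, and hence any two mean embeddings, are within distance $\Delta:=\sqrt2\,\Ck$. The noise level
\[
\sigma^2:=\sup_{x\in\cX}\ \sup_{\|f\|_\cH\le1}\mathrm{Var}_{y\sim P(\cdot\mid x)}[f(y)]
\]
is therefore at most $\Delta^2/4=\Ck^2/2$.

\begin{assumption}\label{as:dbl}
There are $\Cd\ge1$, $d>0$ and $\rmax\in(0,\infty]$ such that
\[
\mu(B(x,r))\le\Cd\,\epsilon^{-d}\mu(B(x,\epsilon r))\qquad\text{for all }x\in\cX,\ 0<r<\rmax,\ 0<\epsilon<1 .
\]
\end{assumption}

\begin{assumption}\label{as:vc}
The class of closed balls of $\cX$ has VC dimension at most $\cV$, where $1\le\cV<\infty$.
\end{assumption}

\subsection{Error Bounds and Convergence Rates}

Call a triple $(x,k,r)$ \emph{admissible} if $0<r<\rmax$ and $k/n<\mu(B(x,r))/(3\Cd)$. For such a triple and $0<\delta<1$, put
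\[
h(x,k,r)=r\left(\frac{3\Cd}{\mu(B(x,r))}\cdot\frac kn\right)^{1/d},\qquad L_k=\ln\frac{n}{k\delta}.
\]
Theorem 1 of \citet{pashmchi} states that, under Assumptions~\ref{as:lip}--\ref{as:vc} and with probability at least $1-2\delta$,
\begin{equation}\label{eq:old}
\cE_k(x)^2\le4\Ck^2\,\frac{1+4(\cV\ln n-\ln\delta)}{k}+2\lambda^2h(x,k,r)^2
\end{equation}
for all admissible triples with $k\ge\cV\ln(2n)+\ln(8/\delta)$. Our main result is stated in terms of
\[
\Gamma:=\cV\ln\Cd+(1+d)\ln(e+d),
\]
where the first term is read as zero if $\Cd=1$. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:lip}, \ref{as:ker} and \ref{as:dbl} hold. If $\Cd>1$, suppose also that Assumption~\ref{as:vc} holds. Let $0<\delta<1$. With probability at least $1-\delta$, all admissible triples $(x,k,r)$ satisfy
\begin{equation}\label{eq:main}
\cE_k(x)\le\sigma\sqrt{\frac{2L_k}{k}}+c\,\Ck\left(\sqrt{\frac\Gamma k}+\frac{L_k}{k}\right)+\lambda\min\{r_k(x),\,h(x,k,r)\},
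\end{equation}
where $c$ is an absolute constant.
\end{theorem}

\paragraph{Comparison with the Earlier Bound.}
Since $\cE_k(x)\le\Delta$ always, (\ref{eq:main}) implies
\begin{equation}\label{eq:squared}
\cE_k(x)^2\le c\,\Ck^2\,\frac{\Gamma+L_k}{k}+2\lambda^2h(x,k,r)^2 .
\end{equation}
The bias term is that of (\ref{eq:old}), and there is no lower limit on $k$. Admissibility forces $\Cd<n$. Hence (\ref{eq:squared}) recovers (\ref{eq:old}), up to an absolute constant, whenever $(1+d)\ln(e+d)$ is at most of order $\cV\ln n$. This holds throughout the range of (\ref{eq:old}) if $d\le\cV$, and for large $n$ in any case. The gain is that $\Gamma$ does not grow with $n$.

\paragraph{Consistency and Convergence Rates.}
Suppose that $\inf_x\mu(B(x,r))>0$ for some $r<\rmax$. Then $\sup_x\cE_k(x)\to0$ in probability when $k/n\to0$ and $k/\ln n\to\infty$. Keep $d$, $\Cd$ and the other constants fixed, and track only $n$ and $\cV$. Taking $k$ of order $n^{2/(2+d)}(\Gamma+\ln n)^{d/(2+d)}$ bounds $\sup_x\cE_k(x)^2$ by a quantity of order
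\[
\Big(\frac{\cV\ln\Cd+\ln n}{n}\Big)^{2/(2+d)},\qquad\text{compared with}\qquad\Big(\frac{\cV\ln n}{n}\Big)^{2/(2+d)}
\]
from the best choice of $k$ in (\ref{eq:old}). So the classical optimal rate $(\ln n/n)^{2/(2+d)}$ for the squared uniform error of Lipschitz regression \citep{stone} is attained even if $\cV$ grows like $\ln n$.

\paragraph{Distributions That Need No VC Assumption.}
The value $\Cd=1$ is less special than it may look, because the constant can often be traded for a larger exponent.
\begin{enumerate}
\item Let $\cX$ be a convex body in $\R^d$ with any norm, and let $\mu$ be uniform. Contraction towards $x$ by the factor $\epsilon$ maps $B(x,r)$ into $B(x,\epsilon r)$. So Assumption~\ref{as:dbl} holds with constant $1$, exponent $d$ and $\rmax=\infty$.
\item Let $\cX$ be a compact smooth $d$-dimensional submanifold of $\R^p$ without boundary, with the Euclidean distance and normalised volume. By the coarea formula, $r\,\partial_r\ln\mu(B(x,r))\to d$ uniformly in $x$ as $r\to0$. So the assumption holds with constant $1$ and exponent $d+1$ for small $\rmax$.
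\item Let $\mu$ satisfy the assumption with constant $1$ and exponent $d$. Let $\mu'$ have a $\mu$-density whose supremum is at most $\kappa$ times its infimum. Then
\[
\mu'(B(x,r))\le\big(1+\kappa(\epsilon^{-d}-1)\big)\mu'(B(x,\epsilon r))\le\epsilon^{-\kappa d}\mu'(B(x,\epsilon r)),
\]
so $\mu'$ satisfies it with constant $1$ and exponent $\kappa d$.
\end{enumerate}
The larger exponent does not slow the rate. The radius $r_k(x)$ in (\ref{eq:main}) can be bounded separately by Lemma~\ref{lem:bias}, applied with the true dimension and a larger constant, and that lemma uses no VC assumption. On a manifold, the resulting bound does not involve $p$.

\medskip
For the pooled sampler, the variance term needs no condition on the geometry. The proof is in Appendix~\ref{app:pool}.

\begin{theorem}\label{thm:pool}
Suppose that Assumptions~\ref{as:lip} and \ref{as:ker} hold. Fix $k\in\{1,\dots,n\}$ and $0<\delta<1$. With probability at least $1-\delta$,
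\[
\tilde\cE_k(x)\le\Ck\,\frac{1+\sqrt{L_k}}{\sqrt k}+5\lambda r_k(x)\qquad\text{for all }x\in\cX .
\]
Suppose also that Assumption~\ref{as:dbl} holds and $k\ge c\,\big(L_k+\ln\Cd+(1+d)\ln(e+d)\big)$. Then, with probability at least $1-2\delta$, the bound holds with $h(x,k,r)$ in place of $r_k(x)$ whenever $(x,k,r)$ is admissible.
\end{theorem}

\paragraph{Implication for Missing Value Imputation.}
Both theorems control all incomplete units with admissible covariates on one event, whatever their number and covariate distribution. Theorem~\ref{thm:main} also covers any data-dependent choice of $k$ in the admissible range. When the distance is designed by the user or induced by a high-dimensional representation, $\cV$ may be large or unknown, and Theorem~\ref{thm:pool} still applies.

\section{Lower Bounds on Synthetic Models}\label{sec:lower}

We now show that the dependence on $\cV$, $\Cd$ and $d$ in Theorem~\ref{thm:main} is a property of kNNSampler.

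\subsection{Settings and Evaluation Metric}

In the \emph{coin model}, $\cY=\{-1,1\}$, the response is uniform and independent of the covariate, and $\ell(y,y')=\Ck^2\,\mathbb I[y=y']$. Assumption~\ref{as:ker} holds, and Assumption~\ref{as:lip} holds for every $\lambda>0$, so there is no bias. Moreover,
\[
\sigma=\frac{\Ck}{\sqrt2},\qquad \cE_k(x)=\frac\sigma k\Big|\sum_{i\in\NN(x,k)}y_i\Big| .
\]
We evaluate the expected uniform error $\cR:=\E\sup_x\cE_k(x)$. Every space below is compact, has a covariate distribution of full support, and satisfies Assumption~\ref{as:dbl} with $\rmax=\infty$. So each $x$ belongs to an admissible triple as soon as $k<n/(3\Cd)$. We write $\T=\R/\mathbb Z$ for the circle and $|s-t|$ for its arc distance.

\subsection{Results}

\begin{theorem}\label{thm:lower}
Consider the coin model with $1\le k<n/3$.
\begin{enumerate}
\item[(a)] Let $C>1$, let $q\ge1$ be an integer, and let $k<n/(3C)$. There is a space satisfying Assumption~\ref{as:dbl} with $d=1$ and $\Cd=C$, and Assumption~\ref{as:vc} with $\cV\le cq$, on which
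\[
\cR\ge c'\sigma\min\Big\{\sqrt{\frac{q\ln C}{k}},\ \ln C,\ 1\Big\}.
\]
If $C\ge10$, the space can be taken to be a subset of Euclidean $\R^{2q+3}$.
\item[(b)] Let $d\ge2$ be an integer and let $\mu$ be uniform on $\T^d$ with the maximum distance. Then $\Cd=1$, $\cV\le c\,d\ln d$, and $\cR\ge c'\sigma\min\{\sqrt{d\ln(d)/k},\,1\}$.
\item[(c)] Let $\mu$ be uniform on $[0,1]$, so that $d=\Cd=1$ and $\cV=2$. Then $\cR\ge c'\sigma\min\{\sqrt{\ln(n/k)/k},\,1\}$. If $k/n\to0$ and $k/\ln n\to\infty$, then $\cR\ge(1-o(1))\,\sigma\sqrt{2\ln(n/k)/k}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the new statements. Part (c) is classical, and is included because it shows that the first term of (\ref{eq:main}) has the right constant. Together they give the following. Both results are proved in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:order}
Let $d\ge1$, $\Cd\ge1$ and $\cV\ge c_0\,d\ln(e+d)$, where $c_0$ is a large absolute constant. Let $\Gamma+\ln n\le k<n/(3\Cd)$, and if $\Cd>1$ let also $k\ge\cV/\ln\Cd$. Consider all bounded spaces that satisfy Assumptions~\ref{as:dbl} and \ref{as:vc} with these parameters and $\rmax=\infty$. The supremum of $\cR$ over them lies between two absolute multiples of
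\[
\sigma\sqrt{\frac{\ln(n/k)+\cV\ln\Cd+(1+d)\ln(e+d)}{k}} .
\]
\end{corollary}

The space in Theorem~\ref{thm:lower}(a) depends on $k/n$. Without Assumption~\ref{as:vc}, a single space defeats all the usual choices of $k$, as we prove in Appendix~\ref{app:incons}.

\begin{theorem}\label{thm:incons}
Let $0<\gamma\le1$. There is a metric $\rho$ on $\T$ with $|s-t|/(1+\gamma)\le\rho(s,t)\le|s-t|$ that has the following properties. The uniform distribution satisfies Assumption~\ref{as:dbl} with $d=1$ and $\Cd=1+\gamma$. In the coin model, for every sequence $k=k_n$ with $k\to\infty$ and $k/n\to0$,
\[
\Pr\Big(\sup_x\cE_k(x)\ge\frac{\gamma\sigma}{80}\Big)\to1 .
\]
\end{theorem}

Thus, on compact spaces with full support, Assumptions~\ref{as:lip}--\ref{as:dbl} alone guarantee uniform consistency exactly when $\Cd=1$. This failure differs from the known inconsistency of kNN rules in integrated risk on some metric spaces \citep{cerou,gyorfi}. Here the measure is doubling, the regression function is constant, and the error at each fixed point tends to zero. By Theorem~\ref{thm:pool}, the pooled sampler is uniformly consistent on the same space when $k/n\to0$ and $k/\ln n\to\infty$.

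\section{Conclusion and Discussion}

Under a doubling condition, the VC dimension contributes a term of order $\cV\ln(\Cd)/k$ to the squared uniform error of kNNSampler, and this order is attained. The term vanishes for regular covariate distributions, and pooling the donors removes it for all distributions.

The work has several limitations. (i) We have not optimised the absolute constant in Theorem~\ref{thm:main}, so (\ref{eq:old}) may be numerically smaller for small samples. (ii) The lower bounds concern kNNSampler and are not minimax bounds, and Corollary~\ref{cor:order} does not cover $\cV$ of smaller order than $d\ln d$. (iii) The kernel is bounded, which excludes the energy distance for unbounded responses. (iv) We report no experiments, and do not claim that pooling helps on typical datasets.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the bias--variance decomposition of \citet{kpotufe} and \citet{pashmchi}. We then split the space into cells and apply Talagrand's inequality in each, as \citet{einmahl} do for kernel estimators. The main new step is Lemma~\ref{lem:bracket}, which confines the use of the VC dimension to thin shells.

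Write
\[
C=\Cd,\qquad D=1+d,\qquad \tau=\frac1{10D},\qquad \Gamma_0=\ln C+D\ln(e+d).
\]
Then $1\le\Gamma_0\le\Gamma$ and $(1+4\tau)^D\le e^{2/5}<3/2$. Put $\xi_i=\Phi(y_i)-\Phi(P(\cdot\mid x_i))$ and $\xi(S)=\sum_{i\in S}\xi_i$. Given the covariates, the $\xi_i$ are independent and centred, with $\|\xi_i\|_\cH\le\Delta$. We write $\E_y$ for expectation given the covariates.

To each integer $j\ge3$, called a \emph{scale}, we attach the numbers
\[
K=(3/4)^jn,\qquad u=\frac{3K}{2n}<1,\qquad N=C(30D)^D\frac nK,\qquad t=\ln\frac{2j^2N}{\delta}.
\]
Their dependence on $j$ is suppressed. They satisfy
\begin{equation}\label{eq:budget}
\sum_{j\ge3}Ne^{-t}=\sum_{j\ge3}\frac{\delta}{2j^2}\le\frac\delta4 .
\end{equation}
We say that $k$ is at scale $j$ if $3K/4<k\le K$. An admissible $k$ is below $n/3$, so it is at exactly one scale. For such $k$ we have $j\le4L_k$, and hence $2\ln j\le2\sqrt j\le4\sqrt{L_k}$. So $t\le L_k+4\sqrt{L_k}+c\Gamma_0$, which gives
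\begin{equation}\label{eq:t}
\sqrt t\le\sqrt{L_k}+c\sqrt{\Gamma_0}.
\end{equation}
Call a scale \emph{large} if $K\ge12(\Gamma+t)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x,k,r)$ be admissible. If the scale of $k$ is not large, then $k\le c(\Gamma+L_k)$ by (\ref{eq:t}). In that case (\ref{eq:main}) follows from $\cE_k(x)\le\Delta$, once its constant is large enough.

Suppose that the scale is large. Assumption~\ref{as:lip} and the triangle inequality give
\[
\cE_k(x)\le\lambda r_k(x)+\frac1k\|\xi(\NN(x,k))\|_\cH .
\]
With probability at least $1-\delta$, the events of Lemma~\ref{lem:bias} and Lemma~\ref{lem:variance} below both occur. They do not depend on $(x,k,r)$. The first gives $r_k(x)\le h(x,k,r)$ and places $\NN(x,k)$ in one of the groups of Section~\ref{app:variance}. The second then bounds the noise term by
\[
\sigma\sqrt{2t/k}+c\Delta\big(\sqrt{\Gamma/k}+t/k\big).
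\]
Now (\ref{eq:main}) follows from (\ref{eq:t}), $\sigma\le\Delta$ and $\Gamma\le k$.
\end{proof}

\subsection{Bias Bound}

Assumption~\ref{as:dbl} remains true with $D$ in place of $d$. We use it in two forms:
\begin{align}
\mu(B(x,\epsilon s))&\ge C^{-1}\epsilon^D\mu(B(x,s))&&(0\le s<\rmax,\ 0<\epsilon<1),\label{eq:shrink}\\
\mu(B(x,as))&\le Ca^D\mu(B^\circ(x,s))&&(s>0,\ a\ge1,\ as<\rmax).\label{eq:grow}
\end{align}
The second follows by taking $r=as$ and letting $\epsilon$ increase to $1/a$.

As in \citet{chaudhuri}, define the probability radius
\[
R_v(x)=\inf\{s\ge0:\mu(B(x,s))\ge v\},\qquad\inf\emptyset=\infty .
\]
It satisfies $R_v(x)\le R_v(x')+\rho(x,x')$. We have $\mu(B^\circ(x,s))\le v$ for $s\le R_v(x)$, and $\mu(B(x,R_v(x)))\ge v$ when $R_v(x)$ is finite. The next lemma is a Vitali-type covering argument, close to the density nets of \citet{chan}.

\begin{lemma}\label{lem:net}
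Let $Q\subset\cX$, let $T:Q\to[0,\rmax)$ be $1$-Lipschitz, and let $G$ be a Borel set. Suppose that $B(x,T(x))\subset G$ and $\mu(B(x,T(x)))\ge v>0$ for all $x\in Q$. For $0<\beta\le1$, there is $Z\subset Q$ with $|Z|\le C(3/\beta)^D\mu(G)/v$ such that every $x\in Q$ has some $z\in Z$ with
\[
\rho(x,z)\le\beta\min\{T(x),T(z)\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\beta/3$. Consider subsets $Z$ of $Q$ whose distinct points satisfy $\rho(z,z')>\eta(T(z)+T(z'))$. The balls $B(z,\eta T(z))$ are disjoint subsets of $G$, each of mass at least $C^{-1}\eta^Dv$ by (\ref{eq:shrink}). This gives the bound on $|Z|$. Take $Z$ maximal. Then each $x\in Q$ has some $z\in Z$ with
\[
\rho(x,z)\le\eta(T(x)+T(z))\le\eta\big(2\min\{T(x),T(z)\}+\rho(x,z)\big).
\]
The claim follows because $2\eta/(1-\eta)\le\beta$.
\end{proof}

Fix a scale. Write $R=R_u$ and $A=\{x:(1+4\tau)R(x)<\rmax\}$. Apply Lemma~\ref{lem:net} with $Q=A$, $T=R$, $G=\cX$, $v=u$ and $\beta=\tau$. We obtain a non-random set $Z\subset A$ with $|Z|\le N$ such that the cells
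\[
Q_z=\{x\in A:\rho(x,z)\le\tau\min\{R(x),R(z)\}\},\qquad z\in Z,
\]
cover $A$. Put $\bar R_z=(1+\tau)R(z)$ and $G_z=B(z,(1+2\tau)R(z))$. By the triangle inequality and (\ref{eq:grow}),
\begin{equation}\label{eq:envelope}
B(z,R(z))\subset B(x,\bar R_z)\subset G_z\quad\text{for }x\in Q_z,\qquad \mu(G_z)\le\tfrac32Cu\quad\text{if }R(z)>0 .
\end{equation}

\begin{lemma}\label{lem:bias}
Suppose only that Assumption~\ref{as:dbl} holds. With probability at least $1-\delta/4$, the following is true for every admissible $(x,k,r)$ whose scale satisfies $K\ge12t$. There is $z\in Z$ with $x\in Q_z$ and $r_k(x)\le\bar R_z$, and
\[
r_k(x)\le h(x,k,r).
\]
The condition $K\ge12t$ holds whenever $k\ge c(L_k+\Gamma_0)$.
\end{lemma}

\begin{proof}
The number of observations in $B(z,R(z))$ is binomial with mean at least $3K/2$. By Chernoff's bound, it is below $K$ with probability at most $e^{-K/12}\le e^{-t}$. By (\ref{eq:budget}), with probability at least $1-\delta/4$, all these balls contain at least $K$ observations, at all scales with $K\ge12t$.

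Let $(x,k,r)$ be as in the statement, and write $h=h(x,k,r)<r$. We have $u<2k/n$. Assumption~\ref{as:dbl} with $\epsilon=(2/3)^{1/d}h/r$ gives $\mu(B(x,\epsilon r))\ge2k/n$, so $R(x)\le(2/3)^{1/d}h$. Hence $(1+4\tau)R(x)\le h<\rmax$. Thus $x\in A$, and $x\in Q_z$ for some $z$. On the event above, $r_k(x)\le R(z)+\rho(x,z)$. This is at most $\bar R_z$, and also at most $R(x)+2\rho(x,z)\le(1+2\tau)R(x)\le h$. The last claim follows from (\ref{eq:t}).
\end{proof}

\subsection{Variance Bound}\label{app:variance}

At each scale we collect neighbour sets into \emph{groups}, which depend only on the covariates. For each $z\in Z$ with $R(z)>0$, there is the group
\[
\cS_z=\{\NN(x,k):x\in Q_z,\ 3K/4<k\le K,\ 0<r_k(x)\le\bar R_z\}.
\]
For each point $x$ that occurs more than $3K/4$ times in the sample, there is the group
\[
\cS'_x=\{\NN(x,k):3K/4<k\le K\}.
\]
Empty groups are ignored. There are at most $N+4n/(3K)\le2N$ groups. On the event of Lemma~\ref{lem:bias}, the set $\NN(x,k)$ of an admissible triple at a large scale belongs to a group. It belongs to $\cS'_x$ if $r_k(x)=0$, and to some $\cS_z$ otherwise.

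The distance between two index sets is the size of their symmetric difference. We first record a Hilbert-valued version of the standard chaining bound \citep[cf.][]{dudley}.

\begin{lemma}\label{lem:chain}
Let $\cS$ be a family of index sets of size at most $w$, determined by the covariates, and let $M\ge0$ be an integer. Suppose that, for $m=1,\dots,M$, the family can be partitioned into at most $e^{H_m}$ classes of diameter at most $4^{-m}w$. Then
\[
\E_y\max_{S\in\cS}\|\xi(S)\|_\cH\le c\Delta\Big(4^{-M}w+\sqrt w\sum_{m=1}^M2^{-m}\sqrt{1+H_m}\Big).
\]
\end{lemma}

\begin{proof}
Let $\pi_mS$ be a fixed representative of the class of $S$ at level $m$. Put $\pi_0S=\emptyset$ and $H_0=0$. The increment $\xi(\pi_mS)-\xi(\pi_{m-1}S)$ is a signed sum of at most $v_m=5\cdot4^{-m}w$ of the $\xi_i$. By orthogonality, its norm has mean at most $\Delta\sqrt{v_m}$. By the bounded differences inequality, the centred norm is sub-Gaussian with variance proxy $\Delta^2v_m$. There are at most $e^{H_m+H_{m-1}}$ increments at level $m$, so their largest norm has expectation at most
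\[
\Delta\sqrt{v_m}\big(1+\sqrt{2(H_m+H_{m-1})}\big).
\]
Sum over $m$, and use $\|\xi(S)-\xi(\pi_MS)\|_\cH\le\Delta4^{-M}w$.
\end{proof}

Assumption~\ref{as:vc} enters the proof only through the next lemma.

\begin{lemma}\label{lem:vc}
Suppose that Assumption~\ref{as:vc} holds. Let $\cS$ be a family of sets of the form $\NN(x,k)$ that all agree outside an index set $W$ with $|W|\le w$. For $0<\epsilon\le1$, it can be partitioned into at most $\exp(c\cV\ln(e/\epsilon))$ classes of diameter at most $\epsilon w$.
\end{lemma}

\begin{proof}
We may assume $W\ne\emptyset$. By the tie-breaking rule, $\NN(x,k)\cap W=S_1\cup(S_2\cap S_3)$. Here $S_1$ and $S_2$ are the traces on $W$ of $B^\circ(x,r_k(x))$ and $B(x,r_k(x))$, and $S_3$ is an initial segment of $W$. As the sample is finite, each of $S_1,S_2$ is empty or is the trace of a closed ball of positive radius. Initial segments have VC dimension one.

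By \citet{haussler}, a family of subsets of $W$ of VC dimension at most $\cV$ is covered, within distance $\eta|W|$, by at most $e(\cV+1)(2e/\eta)^{\cV}$ of its members, for $0<\eta\le1$. Apply this with $\eta=\epsilon/6$ to each of the three families, adding the empty set to the covers. Classify the members of $\cS$ by their three approximants. Each class has diameter at most $6\eta|W|\le\epsilon w$.
\end{proof}

When $C$ is close to one, Assumption~\ref{as:dbl} is an approximate form of the annular decay property \citep{buckley}. It yields brackets for balls down to the relative width $C-1$.

\begin{lemma}\label{lem:bracket}
Suppose that $C=1+\gamma\le2$. Let $z\in Z$ with $R(z)>0$, and let $\alpha\in(0,1]$ with $\alpha\ge\gamma$. There is a non-random list of at most $(30D/\alpha)^{5D}$ pairs of Borel sets $B^-\subset B^+$, each with $\mu(B^+\setminus B^-)\le13\alpha u$, that has the following property. For every $x\in Q_z$ and $0<s\le\bar R_z$, some pair satisfies
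\[
B^-\subset B^\circ(x,s)\subset B(x,s)\subset B^+ .
\]
\end{lemma}

\begin{proof}
Let $I=\lfloor3/\alpha\rfloor+1\le4/\alpha$. On $Q_z$, define the $1$-Lipschitz functions
\[
T_0=0,\qquad T_i=\min\{R_{i\alpha u},\bar R_z\}\quad(1\le i\le I).
\]
By (\ref{eq:envelope}), $u\le\mu(B(x,\bar R_z))\le\mu(G_z)\le3u<I\alpha u$. Hence $T_I=\bar R_z$, and $\mu(B(x,T_i(x)))\ge\alpha u$ for $i\ge1$. For each $i\ge1$, apply Lemma~\ref{lem:net} to $T_i$, with $G=G_z$ and $\beta=\alpha\tau$. This gives a net $Z_i\subset Q_z$ of size at most $(6/\alpha)(30D/\alpha)^D$.

Given $(x,s)$, choose $i$ with $T_{i-1}(x)<s\le T_i(x)$. Let $x'\in Z_i$ be the net point of $x$, and set
\[
B^+=B\big(x',(1+2\beta)T_i(x')\big).
\]
It contains $B(x,T_i(x))$, because $T_i(x)+\rho(x,x')\le T_i(x')+2\rho(x,x')\le(1+2\beta)T_i(x')$. Also $T_i(x')\ge(1-\beta)T_i(x)>0$, and the radius of $B^+$ is at most $(1+4\tau)R(z)<\rmax$. So (\ref{eq:grow}) gives
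\[
\mu(B^+)\le(1+\gamma)e^{\alpha/5}\,i\alpha u\le(1+\tfrac32\alpha)\,i\alpha u .
\]

If $i=1$, set $B^-=\emptyset$. Otherwise let $x''\in Z_{i-1}$ be the net point of $x$, and set
\[
B^-=B\big(x'',(1-2\beta)T_{i-1}(x'')\big).
\]
The triangle inequality and the Lipschitz property give
\[
B\big(x,(1-4\beta)T_{i-1}(x)\big)\subset B^-\subset B(x,T_{i-1}(x))\subset B^\circ(x,s).
\]
Since $T_{i-1}(x)<\bar R_z$, the ball $B(x,T_{i-1}(x))$ has mass at least $(i-1)\alpha u$. So (\ref{eq:shrink}) gives
\[
\mu(B^-)\ge(1-\gamma)(1-\tfrac25\alpha)(i-1)\alpha u\ge(1-\tfrac32\alpha)(i-1)\alpha u .
\]

In both cases, $\mu(B^+\setminus B^-)\le\alpha u+3\alpha\cdot i\alpha u\le13\alpha u$. A pair is determined by $(i,x',x'')$. The number of pairs that arise is thus at most $(4/\alpha)(6/\alpha)^2(30D/\alpha)^{2D}\le(30D/\alpha)^{5D}$.
\end{proof}

\begin{lemma}\label{lem:mean}
Under the assumptions of Theorem~\ref{thm:main}, fix a large scale and $z\in Z$ with $R(z)>0$. With probability at least $1-e^{-t}$ over the covariates,
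\begin{equation}\label{eq:mean}
\E_y\max_{S\in\cS_z}\|\xi(S)\|_\cH\le c\Delta\big(\sqrt{K\Gamma}+t\big).
\end{equation}
\end{lemma}

\begin{proof}
A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$, and hence
\begin{equation}\label{eq:binom}
\Pr(X>2\E X+a)\le e^{-a}\qquad(a>0).
\end{equation}

\emph{Case $C>2$.} Every set in $\cS_z$ is contained in $W=\{i:x_i\in G_z\}$. By (\ref{eq:envelope}) and (\ref{eq:binom}), $|W|\le\frac92CK+t\le5CK$ with probability at least $1-e^{-t}$. Lemma~\ref{lem:vc} with $\epsilon=4^{-m}/(5C)$ then gives partitions of diameter at most $4^{-m}K$, with
\[
H_m\le c\cV\ln(5eC4^m)\le c'm\Gamma .
\]
Apply Lemma~\ref{lem:chain} with $w=K$ and let $M\to\infty$.

\emph{Case $C=1+\gamma\le2$.} Put $\alpha_0=\sqrt{\Gamma/K}+t/K$, which is below $1$ at a large scale. Let $M\ge0$ be the largest integer with $4^{-M}\ge\alpha_0$. For $1\le m\le M$, take the pairs of Lemma~\ref{lem:bracket} with $\alpha=\alpha_m:=\max\{4^{-m},\gamma\}$. The logarithm of their number is at most $5D\ln(30D\,4^m)\le cm\Gamma$. Each gap $B^+\setminus B^-$ contains at most $20\alpha_mK$ observations in expectation.

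Apply (\ref{eq:binom}) to each gap at level $m$, with $a$ equal to $t+m$ plus the logarithm of the number of pairs. With probability at least $1-e^{-t}$, every gap at every level $m\le M$ contains at most $40\alpha_mK+cm\Gamma+t$ observations. We have
\[
m\Gamma\le4^m\Gamma\le\Gamma/\alpha_0\le\alpha_0K,\qquad t\le\alpha_0K,\qquad\alpha_0\le\alpha_m .
\]
So each gap at level $m$ contains at most $\alpha_mw$ observations, where $w=c_1K$ and $c_1\ge1$ is absolute.

At level $m$, assign each $\NN(x,k)\in\cS_z$ to a pair provided for $(x,s)=(x,r_k(x))$. Sets assigned to the same pair agree outside its gap. If $4^{-m}\ge\gamma$, this is a partition of diameter at most $4^{-m}w$, with $H_m\le cm\Gamma$. If $4^{-m}<\gamma$, each gap contains at most $\gamma w$ observations. We then refine each class by Lemma~\ref{lem:vc} with $\epsilon=4^{-m}/\gamma$. This gives diameter at most $4^{-m}w$, with
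\[
H_m\le cm\Gamma+c\cV\ln(e\gamma4^m).
\]
The refinement never occurs if $\gamma=0$, so Assumption~\ref{as:vc} is not used in that case.

For $\gamma>0$, the first $m\ge1$ with $4^{-m}<\gamma$ satisfies $2^{-m}<\sqrt\gamma$ and $\gamma4^m\le4$. Therefore
\[
\sum_{m:\,4^{-m}<\gamma}2^{-m}\sqrt{\cV\ln(e\gamma4^m)}\le c\sqrt{\cV\gamma}\le c'\sqrt\Gamma ,
\]
where we used $\gamma\le2\ln C$. Also $4^{-M}w\le4c_1\alpha_0K=4c_1(\sqrt{K\Gamma}+t)$. Lemma~\ref{lem:chain} now gives (\ref{eq:mean}).
\end{proof}

\begin{lemma}\label{lem:variance}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-3\delta/4$, every set $S$ in every group at every large scale satisfies
\[
\frac{\|\xi(S)\|_\cH}{|S|}\le\sigma\sqrt{\frac{2t}{|S|}}+c\Delta\left(\sqrt{\frac{\Gamma}{|S|}}+\frac t{|S|}\right).
\]
\end{lemma}

\begin{proof}
We use Talagrand's inequality in the form of \citet[Theorem 1.1(c)]{klein}. Let $Y$ be the supremum of countably many sums $\sum_is_i(\xi_i)$ of independent centred terms. Suppose that all terms are bounded by $b$ in absolute value and all sums have variance at most $\sigma^2$. Then
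\[
\Pr(Y\ge\E Y+a)\le\exp\Big(-\frac{a^2}{2(\sigma^2+2b\,\E Y)+3ba}\Big)\qquad(a>0).
\]
Take $a=\sqrt{2t(\sigma^2+2b\,\E Y)}+3bt$, and use $2\sqrt{bt\,\E Y}\le\E Y+bt$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KR}
Y\le2\,\E Y+\sigma\sqrt{2t}+4bt .
\end{equation}

Fix a large scale. Outside an event of probability $Ne^{-t}$, the bound (\ref{eq:mean}) holds for all groups $\cS_z$. It always holds for the groups $\cS'_x$. Indeed, their members are nested, so Doob's inequality bounds the expected maximum by $2\Delta\sqrt K$.

Condition on such covariates. For a group $\cS$, let
\[
Y=\max_{S\in\cS}\frac{\|\xi(S)\|_\cH}{\sqrt{|S|}}=\max_{S\in\cS}\ \sup_f\ \sum_{i\in S}\frac{\langle f,\xi_i\rangle_\cH}{\sqrt{|S|}},
\]
where $f$ ranges over a countable dense subset of the unit ball of $\cH$. Then (\ref{eq:KR}) applies with $b=\Delta/\sqrt{3K/4}$, and $\E_yY\le c\Delta(\sqrt\Gamma+t/\sqrt K)$. Dividing by $\sqrt{|S|}$ gives the claimed bound on $\cS$. There are at most $2N$ groups, so the failure probability at this scale is at most $3Ne^{-t}$. Sum over the scales using (\ref{eq:budget}).
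\end{proof}

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

\begin{proof}
We first bound the bias. Fewer than $k$ units are left unassigned at the end, so some pool meets $\NN(x,k)$. Consider the first such pool. Just before it was formed, all $k$ members of $\NN(x,k)$ were unassigned, and they are within distance $2r_k(x)$ of one another. By the greedy rule, the pool lies in a ball of radius $2r_k(x)$. It meets $B(x,r_k(x))$, so it lies in $B(x,5r_k(x))$. The same is then true of the pool $S$ selected for $x$. Hence
\[
\tilde\cE_k(x)\le5\lambda r_k(x)+\|\xi(S)\|_\cH/k .
\]

The pools depend only on the covariates, and there are at most $n/k$ of them. For each pool, $\|\xi(S)\|_\cH/k$ has conditional mean at most $\Ck/\sqrt k$, because $\E_y\|\xi_i\|_\cH^2\le\Ck^2$. Changing one response changes it by at most $\Delta/k$. By McDiarmid's inequality, it exceeds its mean by $a$ with probability at most $\exp(-ka^2/\Ck^2)$. Take $a=\Ck\sqrt{L_k/k}$ and a union bound over the pools. This proves the first claim, and the second follows from Lemma~\ref{lem:bias}.
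\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:order}}\label{app:lower}

Each lower bound comes from a family of well-separated balls of mass about $k/n$. The families are indexed by Gilbert--Varshamov codes. For integers $M\ge2$ and $q\ge1$, there is a set
\begin{equation}\label{eq:code}
\cW\subset\{1,\dots,M\}^q,\qquad|\cW|\ge M^{q/4},
\end{equation}
whose distinct words differ in more than $q/8$ coordinates. Indeed, a Hamming ball of radius $q/8$ has at most $(8eM)^{q/8}\le M^{3q/4}$ words, so a maximal such set is large enough.

\subsection{From Separated Balls to a Lower Bound}

\begin{lemma}\label{lem:sudakov}
Consider the coin model. Let $0<\theta\le1$ and $N\ge2$. Suppose that open or closed balls $B_1,\dots,B_N$ satisfy $|n\mu(B_i)-k|\le\theta k/16$ for all $i$, and $n\mu(B_i\triangle B_l)\ge\theta k$ for $i\ne l$. Then
\[
\cR\ge c\,\sigma\min\big\{\sqrt{\theta\ln(N)/k},\ \theta\big\}.
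\]
\end{lemma}

\begin{proof}
Let $c_2$ be a large absolute constant. If $\theta^2k\le c_2$, Khintchine's inequality at a single point gives $\cR\ge\sigma/\sqrt{3k}\ge c\sigma\theta$. So assume $\theta^2k>c_2$, and keep only $N'=\min\{N,\lfloor e^{\theta k/128}\rfloor\}\ge2$ of the balls.

Call a ball good if the number of observations in it is within $\theta k/8$ of $k$. By Chebyshev's inequality, a ball fails to be good with probability at most $512/(\theta^2k)$. By Chernoff's bound, $B_i\triangle B_l$ contains fewer than $3\theta k/4$ observations with probability at most $e^{-\theta k/32}$. Apply Markov's inequality to the number of balls that are not good, and a union bound to the pairs. With probability at least $1/2$, more than half of the balls are good and all symmetric differences contain at least $3\theta k/4$ observations.

The index set of a ball and the neighbour set of its centre are nested. For a good ball they thus differ in at most $\theta k/8$ indices. On the event above, we obtain at least $\max\{2,\sqrt{N'}\}$ neighbour sets at pairwise distance at least $\theta k/2$.

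We now use the Sudakov minoration for Bernoulli processes (\citealp{talagrand}; see \citealp[Section 2]{bednorz}). If $v_1,\dots,v_m\in[-1,1]^n$ are at pairwise Euclidean distance at least $a$, and $y_1,\dots,y_n$ are independent uniform signs, then
\[
\E\max_{l\le m}\sum_iv_{l,i}\,y_i\ge c\min\{a\sqrt{\ln m},\,a^2\}.
\]
Apply this, given the covariates, to the indicator vectors of the neighbour sets, with $a^2=\theta k/2$. Multiplying by $\sigma/k$ gives the claim.
\end{proof}

\subsection{A Family of Metrics on the Circle}

Fix $0<\gamma\le1$, and let $\mu$ be uniform on $\T$. A \emph{block} consists of an arc $(o-b,o+2b)$ and a finite or countable list of open subsets $U_1,U_2,\dots$ of
\[
J=\big(o+b+\gamma b/4,\ o+b+3\gamma b/4\big).
\]
For each entry of the list, define
\[
s_i=o+2^{-i}\gamma b/4,\qquad E_i=(s_i-b,s_i+b)\cup U_i,\qquad f_i(t)=\inf_{t'\notin E_i}|t-t'| .
\]
Take finitely or countably many blocks whose arcs are disjoint and have total length at most $1/2$. With $f$ ranging over the functions $f_i$ of all blocks, put
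\[
\rho(s,t)=\max\Big\{\frac{|s-t|}{1+\gamma},\ \sup_f|f(s)-f(t)|\Big\}.
\]

\begin{lemma}\label{lem:circle}
The function $\rho$ is a metric with $|s-t|/(1+\gamma)\le\rho(s,t)\le|s-t|$. Assumption~\ref{as:dbl} holds with $d=1$, $\Cd=1+\gamma$ and $\rmax=\infty$. In each block, $B^\circ(s_i,b)=E_i$ for every $i$.
\end{lemma}

\begin{proof}
The first claim holds because each $f$ is $1$-Lipschitz for the arc distance. It gives
\[
\min\{1,2r\}\le\mu(B(x,r))\le\min\{1,2(1+\gamma)r\},
\]
which implies the second claim.

For the third, note that $0\le f_i\le b$ and $f_i(s_i)=b$. If $t\notin E_i$, then $f_i(t)=0$, so $\rho(s_i,t)\ge b$. Now let $t\in E_i$. Then $|s_i-t|<(1+\gamma)b$ and $|f_i(s_i)-f_i(t)|<b$. For $l\ne i$ in the same block,
\[
f_l(s_i)=b-|s_i-s_l|\in[b/2,\ b-\epsilon_i],\qquad\epsilon_i=2^{-i-3}\gamma b .
\]
Hence $|f_l(s_i)-f_l(t)|\le b-\epsilon_i$, uniformly in $l$. The functions of the other blocks vanish at both $s_i$ and $t$. So $\rho(s_i,t)<b$.
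\end{proof}

\subsection{The Three Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) for $C<10$]
Let $\gamma=\min\{C-1,1\}$, so that $1+\gamma\le C$ and $\gamma\ge(\ln C)/3$. Use one block, with $(2+\gamma/4)b=k/n$. Divide $J$ into $q$ pairs of open arcs, each of length $\gamma b/(4q)$. Take the code (\ref{eq:code}) with $M=2$. Each word selects one arc from each pair, and the unions of the selected arcs form the list $U_1,U_2,\dots$.

By Lemma~\ref{lem:circle}, the sets $E_i$ are balls. They have mass $k/n$, and their symmetric differences have mass at least $\gamma b/16\ge\gamma k/(36n)$. Lemma~\ref{lem:sudakov} with $\theta=\gamma/36$ gives the bound on $\cR$.

It remains to bound the VC dimension. There are at most $2^q$ functions $f_i$, each piecewise affine with at most $cq$ pieces. Fix $m$ points, and identify centres with $s\in[0,1)$. Which of the points lie in $B(s,r)$ is determined by the signs of at most $cmq2^q$ affine functions of $(s,r)$. A family of $H$ affine functions on the plane has at most $cH^2$ sign patterns. If the points are shattered, then $2^m\le c(mq2^q)^2$, and so $m\le c'q$.
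\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) for $C\ge10$]
Let $M=\lfloor C/5\rfloor\ge2$ and $a=2n/k-M>2$. Let $\cX_0\subset\R^3$ be the union of the segment $\{(0,0,v):0\le v\le a\}$ and the unit circle $J$ about the origin in the plane $v=0$. Let $\nu$ be length on the segment plus $M$ times the uniform probability on $J$. Its total mass is $2n/k$. For all $x\in\cX_0$ and $r>0$,
\begin{equation}\label{eq:ahlfors}
\tfrac12\min\{r,a\}\le\nu(B(x,r))\le2M\min\{r,a\}.
\end{equation}
For the upper bound, the segment contributes at most $2\min\{r,a\}$ and the circle at most $M\min\{r,1\}$. The lower bound is clear for $x$ on the segment. For $x\in J$, the circle contributes at least $Mr/\pi$ if $r\le2$, and the segment at least $\min\{r-1,a\}$ if $r\ge2$.

We now perturb $\cX_0$ in $2q$ further coordinates. Let $\eta=10^{-3}$. Choose disjoint closed arcs $J_{i,l}\subset J$ of equal length, for $i\le q$ and $l\le M$, that cover all of $J$ except a set of $\nu$-mass $\eta$. For the words $w$ of the code (\ref{eq:code}), choose distinct points $s_w=(0,0,v_w)$ with $0\le v_w\le\eta/2$. View $\R^{2q}$ as a sum of $q$ orthogonal planes, and let $e_{i,l}$ be the unit vector at angle $2\pi l/M$ in the $i$-th plane. Fix $\beta$ with $2\beta\cos(2\pi/M)<1<2\beta$, and set
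\[
F=e_{i,l}\ \text{ on }J_{i,l},\qquad F(s_w)=\beta\sum_{i=1}^qe_{i,w_i}.
\]
These are constant values on finitely many disjoint compact sets, so $F$ extends to a Lipschitz map $\cX_0\to\R^{2q}$.

Let $\cX$ be the image of $\cX_0$ under $\Psi(x)=(x,\zeta F(x))$, with the Euclidean distance. We identify $\cX$ with $\cX_0$ and take $\mu=k\nu/(2n)$. For small $\zeta>0$, the map $\Psi$ multiplies distances by factors in $[1,5/4]$. Then (\ref{eq:ahlfors}) holds on $\cX$ with $2/5$ in place of $1/2$. So Assumption~\ref{as:dbl} holds with $d=1$ and constant $5M\le C$. Also $\cV\le2q+4$.

For $x\in J_{i,l}$,
\[
\|\Psi(s_w)-\Psi(x)\|^2=1+v_w^2+\zeta^2q\beta^2+\zeta^2\big(1-2\beta\langle e_{i,w_i},e_{i,l}\rangle\big).
\]
Let $B_w$ be the ball about $\Psi(s_w)$ with squared radius $1+v_w^2+\zeta^2q\beta^2$. It contains $J_{i,l}$ if $l=w_i$, and is disjoint from it otherwise. As $\zeta\to0$, the $\nu$-mass of its part on the segment tends to $v_w+\sqrt{1+v_w^2}\in[1,1+\eta]$. So, for small $\zeta$ and all $w\ne w'$,
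\[
|\nu(B_w)-2|\le3\eta,\qquad\nu(B_w\triangle B_{w'})\ge2\cdot\frac q8\cdot\frac{M-\eta}{qM}\ge\frac15 .
\]
Lemma~\ref{lem:sudakov} applies with $\theta=1/10$ and $\ln N\ge(q/4)\ln M\ge cq\ln C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Here $\mu(B(x,r))=\min\{1,2r\}^d$, so $\Cd=1$. Balls are products of $d$ arcs, so they cut at most $(m+1)^{2d}$ subsets from $m$ points. This gives $\cV\le c\,d\ln d$.

Let $s=(k/n)^{1/d}$. Since $k<n/3$, we have $1-s\ge s/d$. Two arcs of length $s$ whose centres are at distance $v\ge1/d$ overlap in length $s-\min\{v,s,1-s\}\le s(1-1/d)$. Take the code (\ref{eq:code}) with $M=q=d$, and the balls of radius $s/2$ centred at the points $w/d$. Each has mass $k/n$. Any two overlap in mass at most $(1-1/d)^{d/8}k/n\le e^{-1/8}k/n$. Lemma~\ref{lem:sudakov} applies with $\theta=1/5$ and $\ln N\ge(d/4)\ln d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
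For the first claim, apply Lemma~\ref{lem:sudakov} with $\theta=1$ to $N=\lfloor n/k\rfloor$ disjoint open intervals of length $k/n$.

For the second, take $N$ disjoint runs of $k$ consecutive points in the ordered sample. Almost surely, each run is the neighbour set of the midpoint of its two extreme points. The $N$ sums of responses are independent. The moderate deviation estimate for the binomial distribution states that
\[
\ln\Pr\big(y_1+\dots+y_k\ge v\sqrt k\big)=-(1+o(1))\,v^2/2\qquad\text{if }v\to\infty\text{ and }v=o(\sqrt k).
\]
Take $v=(1-\epsilon)\sqrt{2\ln N}$ with $\epsilon\in(0,1)$ fixed. Then some sum is at least $v\sqrt k$ with probability tending to one. Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
For the upper bound, let $\lambda\to0$ in Theorem~\ref{thm:main}, integrate the tail bound, and use $k\ge\ln n$.

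For the lower bound, note that the assumptions remain true when $d$, $\Cd$ or $\cV$ is increased. Part (c) of Theorem~\ref{thm:lower} supplies the term $\ln(n/k)$. If $d<2$, this term also dominates $(1+d)\ln(e+d)$ up to a constant. If $d\ge2$, use part (b) in dimension $\lfloor d\rfloor$. If $\Cd>1$, use part (a) with an integer $q\le\cV$ of order $\cV$, small enough that the VC dimension is at most $\cV$. The conditions on $k$ ensure that each minimum is attained by its first entry. The largest of these lower bounds has the stated order.
\end{proof}

\section{Proof of Theorem~\ref{thm:incons}}\label{app:incons}

\begin{proof}
Apply Lemma~\ref{lem:circle} to blocks with $b=b_0(1+\gamma/32)^{-j}$ for $j=0,1,\dots$, where $b_0$ is small enough for their total length to be at most $1/2$. In each block, list all finite unions of open arcs with rational endpoints that are contained in $J$. The lemma gives the claims about $\rho$ and Assumption~\ref{as:dbl}.

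Since $k/n\to0$, for large $n$ some block satisfies
\[
(1-\gamma/16)k\le2nb\le(1-\gamma/32)k .
\]
Let $S_0=\{i:x_i\in(o-b,o+b)\}$, whose expected size is $2nb$. The expected number of observations in $J$ with response $+1$ is $n\gamma b/4\ge15\gamma k/128$. As $k\to\infty$, Chebyshev's inequality shows that the following hold with probability tending to one:
\begin{enumerate}
\item $\gamma k/40\le k-|S_0|\le\gamma k/12$;
\item at least $\gamma k/10$ observations in $J$ have response $+1$;
\item $\sum_{i\in S_0}y_i\ge-\gamma k/80$.
\end{enumerate}
Almost surely, the covariates are distinct and differ from $o\pm b$.

On these events, choose a set $S_1$ of $k-|S_0|$ observations in $J$ with response $+1$. Infinitely many of the sets $U_l$ contain these observations and no others. Since $s_l\to o$, we can choose one for which $(s_l-b,s_l+b)$ contains exactly the observations in $S_0$. The ball $B^\circ(s_l,b)=E_l$ then contains exactly the $k$ observations in $S_0\cup S_1$. Hence $\NN(s_l,k)=S_0\cup S_1$, and
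\[
\cE_k(s_l)\ge\frac\sigma k\Big(\frac{\gamma k}{40}-\frac{\gamma k}{80}\Big)=\frac{\gamma\sigma}{80}.\qedhere
\]
\end{proof}

\end{document}
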